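# The Sample Complexity of Gaussian Process Level Set Estimation up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks where an unknown function exceeds a threshold, given noisy measurements that are chosen sequentially. For a function drawn from a Gaussian process (GP), Gotovos et al. [2013] bounded the number of measurements in terms of the maximum information gain and the size of the domain. We determine the optimal expected number of measurements for every unit-variance GP prior, up to universal constant factors in that number and in the accuracy $\epsilon$, when $\epsilon$ is small and the failure probability is at most $\epsilon^2$. It is the average cost of non-adaptive regression on the points whose values lie within $\epsilon$ of the threshold. We propose BAND, an algorithm that attains this cost, and prove that no adaptive policy does better. No logarithmic factor separates the two bounds, and the constants depend on neither the kernel nor the domain. We extend the analysis to larger failure probabilities and to $O(\log\log(1/\epsilon))$ batches, and we derive the exact order of the sample complexity for Matérn priors.

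## 1 Introduction

A survey of a pollutant in a lake often needs to establish only where the concentration exceeds a limit. Precise measurements then matter only where the concentration is near that limit. A surveyor who knew this region could plan a single campaign to map it. A real surveyor must also find the region, and it is natural to ask how much that adds to the cost.

Gotovos et al. [2013] studied this problem for a GP prior on a finite set $D$. Their Theorem 1 states that their LSE algorithm is $\epsilon$-accurate with probability at least $1-\delta$, and stops by the first $T$ with

$$\frac{T}{\beta_T\gamma_T}\ge\frac{C_1}{4\epsilon^2},\qquad \beta_T=2\log\frac{|D|\pi^2T^2}{6\delta},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}. \tag{1}$$

Here $\gamma_T$ is the maximum information gain and $\sigma^2$ is the noise variance. This bound pays for learning the function everywhere, and for a union bound over all points and times.

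We replace (1) by a quantity that is both sufficient and necessary: the cost faced by the surveyor who is told the region. Finding the region therefore costs only a constant factor, even on an arbitrarily large or high-dimensional domain.

**Related work.** LSE builds on the straddle heuristic [Bryan et al., 2005] and on the analysis of GP-UCB [Srinivas et al., 2010]. The closest Bayesian result to ours is the bound for TruVaR [Bogunovic et al., 2016]. It sums, over all scales, the cost of reducing pointwise variances in a band around the threshold. It assumes that variance reduction is submodular, and it loses logarithmic factors to a union bound and to greedy covering. Shekhar and Javidi [2019] give multiscale upper bounds on continuous domains, and Ishibashi et al. [2025] give a posterior stopping rule. These works do not provide matching lower bounds.

For a fixed function in a kernel space, Mason et al. [2022] combine elimination with optimal design, an architecture that we adopt. In the linear case their bounds match up to logarithms of the domain size and the accuracy. Zheng et al. [2026] study minimax rates for the related task of identifying near-optimal regions. Gaussian widths were used in place of union bounds by Katz-Samuels et al. [2020] for linear bandits.

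Chen et al. [2017] compete with the optimal Bayesian policy up to polylogarithmic factors, for finitely many hypotheses and binary tests. Jang et al. [2024] show that rare instances with small gaps dominate the cost of Bayesian best arm identification. A similar effect drives our upper bound.

**Contributions.**

- We characterize the optimal sample complexity for every unit-variance GP prior up to universal constants, and give an algorithm that attains it.
- We prove a dimension-free covering lemma for designs, on which both bounds rest.
- We extend the guarantee to larger failure probabilities and to doubly logarithmically many batches.
- We obtain the exact order, including logarithms, for Matérn priors of every smoothness and dimension.

## 2 Background and Problem Statement

Let $D$ be finite, let $h\in\mathbb R$, and let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. This normalization covers every stationary kernel. Measuring $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

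As in Gotovos et al. [2013], a partition $(\hat H,\hat L)$ of $D$ is *$\epsilon$-accurate* if $f\ge h-\epsilon$ on $\hat H$ and $f\le h+\epsilon$ on $\hat L$. A *policy* chooses measurements, a stopping time and a partition. It may be adaptive and randomized, and it knows the prior. It is *$(\epsilon,\delta)$-correct* if its output is $\epsilon$-accurate with probability at least $1-\delta$, where $f$ is drawn from the prior. We write $N^*(\epsilon,\delta)$ for the infimum of the expected number of measurements over all such policies.

**Gaussian processes.** Write $f(x)=\langle v_x,\theta\rangle$ with unit vectors $v_x$ and a standard Gaussian vector $\theta$. A *design* is a vector $w\in[0,\infty)^D$, and its size is $|w|=\sum_xw_x$. Define

$$A_w=\sigma^{-2}\sum_{x}w_xv_xv_x^T,\qquad k_w(x,x')=v_x^T(I+A_w)^{-1}v_{x'},\qquad \sigma_w^2(x)=k_w(x,x).$$

If a policy has measured each $x$ exactly $w_x$ times, its posterior is Gaussian with covariance $k_w$. This remains true under adaptive sampling and stopping. Let $\zeta_w\sim\mathcal{GP}(0,k_w)$.

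**The cost of regression.** Put $\lambda=\log(1/\delta)$. For $V\subseteq D$, define the *radius* of a design and the *cost* of accuracy $t$ by

$$R(V,w)=\mathbb E\max_{x\in V}|\zeta_w(x)|+\sqrt\lambda\,\max_{x\in V}\sigma_w(x),\qquad \mathcal C(V,t)=\min\{|w|:R(V,w)\le t\}.$$

Both are zero if $V$ is empty. The *band* of width $t$ is $Z_t(f)=\{x:|f(x)-h|\le t\}$. Our complexity measure is

$$\Gamma(t)=\mathbb E_f\,\mathcal C\big(Z_t(f),t\big).$$

Its definition involves no policy. Finally, with $\varphi$ the standard normal density, put

$$b=\min\{\sigma,\ \varphi(|h|+1)\}.$$

## 3 The BAND Algorithm

BAND works in rounds with radii $r_0>r_1>\dots>r_J=\epsilon$. Round $j$ estimates $f$ to within $r_j$ on the set $U_j$ of points that are still unclassified.

**Algorithm 1** The BAND algorithm

**Input:** $D$, $k$, $\sigma$, $h$, $\epsilon$, $\delta$. **Output:** $\hat H$, $\hat L$.

1. Choose $J$ with $2^J\epsilon\in(b/2,b]$. Set $r_j=2^{J-j}\epsilon$ and $U_0=D$.
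2. For $j=0,\dots,J$:
   - Find a smallest design $w_j$ with $R(U_j,w_j)\le r_j/4$.
   - Round $w_j$ as in Lemma 5, take the measurements, and compute the posterior mean $\mu_j$.
   - Set $U_{j+1}=\{x\in U_j:|\mu_j(x)-h|\le r_j\}$ if $j<J$, and $U_{J+1}=\varnothing$.
   - Put each $x\in U_j\setminus U_{j+1}$ in $\hat H$ if $\mu_j(x)>h$, and in $\hat L$ otherwise.

**Classification.** The radius $r_j$ is valid simultaneously on $U_j$ because $R$ controls the maximum of the posterior error process. Strongly correlated points are thus not paid for separately, as they are in a union bound.

**Sample selection.** The design may use any point of $D$, including classified ones. Finding it is a convex program (Lemma 1), whose constraint can be evaluated by Monte Carlo. The rounding is greedy. We count measurements only and do not analyze running time.

**Theoretical analysis.** Our main result places the cost of BAND between the optimal costs at two comparable accuracies.

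**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for all $D$, $k$, $h$ and $\sigma$ as above. If $0<\epsilon\le cb^5$ and $0<\delta\le\epsilon^2$, then BAND is $(\epsilon,\delta)$-correct, and its number $T$ of measurements satisfies*

$$N^*(\epsilon,\delta)\ \le\ \mathbb E\,T\ \le\ C\,\Gamma(\epsilon/100)\ \le\ C^2\,N^*(\epsilon/50000,\ \delta).$$

*Moreover, $T\le9\,\mathcal C(D,\epsilon/4)$ always.*

The proof, in Appendix A, has three steps.

1. Suppose that a random design is accurate on a random set, which contains each point of $V$ with probability at least $p$. Then the average design, multiplied by $2/p$, is accurate on all of $V$. Covering $V$ by independent draws of the set would lose a factor $\log|V|$, but averaging does not.
2. A slightly perturbed copy of $f$ is again a sample from the prior, and its thin band covers a wider band of $f$ in the above sense. It follows that round $j$ costs only $O(\epsilon/r_j)\,\Gamma(\epsilon/100)$, and these costs sum geometrically.
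3. Any correct policy, run on a few perturbed copies, traps $f$ between nearby thresholds. This turns the policy into a regression design for the band, which gives the lower bound.

The last claim of the theorem recovers (1) up to constants. After $n$ maximum variance measurements, all variances are at most $C_1\gamma_n/(4n)$ [Srinivas et al., 2010, Lemmas 5.3 and 5.4]. Hence $\mathcal C(D,\epsilon/4)\le n$ as soon as $n/\gamma_n\ge8C_1(2\log(2|D|)+\lambda)/\epsilon^2$. More generally, within the range of the theorem, any guarantee for any algorithm transfers to BAND after a change of constants.

## 4 Extensions

We now relax the condition on $\delta$ and reduce the number of rounds.

### 4.1 Larger Failure Probabilities

When $\delta$ is much larger than $\epsilon$, a policy can give up on the rare functions that dominate $\Gamma$. We let BAND do the same. Run it with

$$\eta=\big(\delta/\log(1/\epsilon)\big)^4$$

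in place of $\delta$. Let $T_{\max}$ be the least integer with $\Pr\{T>T_{\max}\}\le\delta/2$, which is determined by the inputs. *Truncated BAND* returns an arbitrary partition if it would need more than $T_{\max}$ measurements.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for all $\epsilon,\delta\in(0,cb^5]$, truncated BAND is $(\epsilon,\delta)$-correct and takes at most $C\,N^*(\epsilon/2000,\eta)$ measurements in expectation.*

Note that $\log(1/\eta)$ is of order $\log(1/\delta)+\log\log(1/\epsilon)$. The size of $D$ still plays no role.

### 4.2 Batch Sample Selection

Each round of BAND is a single batch. Early rounds are cheap, so the radii can decrease faster, as in batched bandits [Perchet et al., 2016]. Set $r_0=b$. Set $r_j=\epsilon(r_{j-1}/\epsilon)^{2/3}$ if $r_{j-1}>2\epsilon$, and otherwise finish with $r_j=\epsilon$.

**Theorem 3.** *Under the assumptions of Theorem 1, BAND with these radii is $(\epsilon,\delta)$-correct, uses $O(\log\log(1/\epsilon))$ batches, and satisfies the displayed inequalities of Theorem 1 with a universal constant $C$.*

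## 5 Matérn Priors

In place of experiments, we evaluate the characterization for a standard family. The Matérn-$\nu$ kernel on $\mathbb R^d$ has spectral density of order $(1+|\omega|^2)^{-\nu-d/2}$.

**Theorem 4.** *Fix $\nu>0$, $d$, the length scale, $h$ and $\sigma$. Let $\epsilon$ be sufficiently small and $\delta\le\epsilon^2$. On every sufficiently fine dyadic grid in $[0,1]^d$, both $N^*(\epsilon,\delta)$ and the expected cost of BAND are of exact order*

$$\epsilon^{-2-\frac{d-1}{\nu}}\Big(\log\frac1\delta\Big)^{1+\frac{d-1}{2\nu}}+\ \epsilon^{-1-\frac d\nu}\Big(\log\frac1\delta\Big)^{1+\frac d{2\nu}}.$$

*The implied constants depend only on the fixed parameters.*

For comparison, take $\nu>1/2$ and insert $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ [Vakili et al., 2021] into (1). The result is $\tilde O(\epsilon^{-2-d/\nu})$, which is polynomially larger and whose hidden factor diverges as the grid is refined. The exponent $2+(d-1)/\nu$ also appears, up to logarithms, in an upper bound of Zheng et al. [2026] for a particular function.

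## 6 Conclusion

For unit-variance GP priors, level set estimation costs the same as regression on the band around the threshold, up to universal constants. Our constants are large, and we have not tried to optimize them. The comparison rescales $\epsilon$ by a constant, which changes the cost by only a constant factor when $\Gamma(t/2)=O(\Gamma(t))$, as for Matérn priors. We leave open whether this rescaling can be removed, and whether the result extends to widely varying prior variances or to implicit thresholds.

## A Proof of Theorem 1

In Appendices A–C, the symbol $\lesssim$ hides universal constants, and $c$ is a sufficiently small universal constant. We use three standard facts.

- **(G1)** If centered Gaussian vectors satisfy $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $\mathbb E\max_x|X_x|\le\mathbb E\max_x|Y_x|$. This follows from Jensen's inequality.
- **(G2)** Let $X$ be centered Gaussian with variances at most $\tau^2$, and let $M=\max_x|X_x|$. Then $\mathbb Ee^{y(M-\mathbb EM)}\le e^{y^2\tau^2/2}$ for all real $y$ [Boucheron et al., 2013, Chapter 5]. Hence $\operatorname{Var}M\le\tau^2$ and $\Pr\{M>\mathbb EM+\tau\sqrt{2u}\}\le e^{-u}$.
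- **(G3)** If $\mathbb Ee^{y(X-m)}\le e^{y^2\tau^2/2}$ for all $y\ge0$ and $\Pr(E)=p$, then $\mathbb E[X\mid E]\le m+\tau\sqrt{2\log(1/p)}$. To see this, apply Jensen's inequality conditionally on $E$ and optimize $y$.

**Lemma 1.** *For $K\ge1$, we have $\mathcal C(V,Kt)\le K^{-2}\mathcal C(V,t)$. Also, $R(V,w)$ is convex in $w$.*

*Proof.* Since $I+A_{w/K^2}\succeq K^{-2}(I+A_w)$, (G1) gives $R(V,w/K^2)\le K\,R(V,w)$. This is the first claim.

For the second, diagonalize simultaneously: $(I+A_w)^{-1}=SS^T$ and $(I+A_{w'})^{-1}=S\Lambda^2S^T$, with $\Lambda$ positive and diagonal. The corresponding matrix for $(w+w')/2$ is

$$2S(I+\Lambda^{-2})^{-1}S^T\preceq S\big((I+\Lambda)/2\big)^2S^T.$$

The right side is the covariance of $(Sg+S\Lambda g)/2$ for a standard Gaussian $g$. By (G1) and the triangle inequality, both terms of $R$ are midpoint convex. They are continuous, hence convex. □

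**Lemma 2 (covering).** *Let $(B,w)$ be a random pair of a set and a design, with $\mathbb E|w|<\infty$ and $R(B,w)\le t$ almost surely. Suppose that $\Pr\{x\in B\}\ge p\ge\delta^4$ for every $x\in V$. Then*

$$\mathcal C(V,25t)\le\frac2p\,\mathbb E|w|.$$

*Proof.* By deleting points of $B$ at random, we may assume that $B\subseteq V$ and $\Pr\{x\in B\}=p$ for all $x\in V$. Put

$$\bar w=\frac2p\,\mathbb Ew,\qquad M=I+A_{\bar w},\qquad \psi_x=M^{-1/2}v_x,\qquad F=M^{-1/2}A_wM^{-1/2}.$$

We realize $\zeta_{\bar w}(x)=\langle\psi_x,g\rangle$, with $g$ standard Gaussian and independent of $(B,w)$. It suffices to show that $R(V,\bar w)\le25t$.

Let $Q$ be the spectral projector of $F$ for eigenvalues above 1, and let $P=I-Q$. Then

$$\mathbb EQ\preceq\mathbb EF\preceq(p/2)I. \tag{2}$$

Also $M^{-1/2}(I+A_w)M^{-1/2}\preceq I+F$ and $(I+F)^{-1}\succeq P/2$. Therefore, given $(B,w)$,

$$\text{the process }x\mapsto\langle\psi_x,Pg\rangle\text{ has covariance}\preceq2k_w. \tag{3}$$

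*Variances.* For $x\in V$, (2) and (3) give

$$p|\psi_x|^2\le\mathbb E\big[1_{x\in B}|P\psi_x|^2\big]+\mathbb E|Q\psi_x|^2\le\frac{2pt^2}{\lambda}+\frac p2|\psi_x|^2.$$

Hence $\sigma_{\bar w}(x)=|\psi_x|\le2t/\sqrt\lambda$.

*Expected maximum.* Let $a(g)$ maximize $\langle a,g\rangle$ over $\{\pm\psi_x:x\in V\}$, with ties broken in a fixed order, and let $x(g)$ be its index. Put $W=\mathbb E\langle a(g),g\rangle$. The event $E=\{x(g)\in B\}$ has conditional probability $p$ given $g$, so

$$pW=\mathbb E\big[1_E\langle a(g),Pg\rangle\big]+\mathbb E\big[1_E\langle a(g),Qg\rangle\big]. \tag{4}$$

On $E$, we have $\langle a(g),Pg\rangle\le\max_{x\in B}|\langle\psi_x,Pg\rangle|$. By (3), (G1) and (G2), this maximum satisfies the hypothesis of (G3) with $m=\sqrt2\,t$ and $\tau=t\sqrt{2/\lambda}$. Since $\log(1/p)\le4\lambda$, the first term of (4) is at most $(\sqrt2+4)pt$.

For the second term, let $Y=\langle a(Pg),Qg\rangle$. Given $(B,w)$ and $Pg$, it is centered Gaussian with standard deviation at most $2t/\sqrt\lambda$. Adding the optimality inequalities of $a(g)$ and $a(Pg)$ gives

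$$\langle a(g),Qg\rangle-Y=\langle a(g)-a(Pg),\,g-Pg\rangle\ge0. \tag{5}$$

We may therefore drop $1_E$ from this difference. Applying (G3) to $Y$, we obtain

$$\mathbb E\big[1_E\langle a(g),Qg\rangle\big]\le\mathbb E\big[\langle a(g),Qg\rangle-Y\big]+\mathbb E[1_EY]\le\mathbb E\langle a(g),(\mathbb EQ)g\rangle+4\sqrt2\,pt.$$

Inequality (5) holds for any fixed orthogonal projector $\Pi$ in place of $Q$, and shows that $\mathbb E\langle a(g),\Pi g\rangle\ge0$. By the spectral theorem, the same is true for every positive semidefinite $\Pi$. Taking $\Pi=(p/2)I-\mathbb EQ$ gives $\mathbb E\langle a(g),(\mathbb EQ)g\rangle\le pW/2$.

Now (4) yields $W\le2(4+5\sqrt2)t<23t$. Thus $R(V,\bar w)\le W+2t\le25t$. □

**Lemma 3.** *Let $0<s\le2b$ and $c_1=\varphi(4)$. Let $g$ be an independent copy of $f$, and put $f'=\sqrt{1-s^2}\,f+sg$. Then:*

*(a) $\Pr\{x\in Z_s(f)\}\ge2sb$ for all $x$.*

*(b) $f'$ has the law of $f$. Given $f$, for each $x\in Z_s(f)$, the density of $f'(x)-h$ is at least $c_1/s$ on $[-2s,2s]$.*

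*Proof.* Since $y\varphi(y)\le1/4$, we have $s(1+|h|)\le1/2$. The density of $f(x)$ is at least $b$ on $[h-1,h+1]$, which gives (a). The covariance of $f'$ is $k$. Given $f$, the variable $f'(x)-h$ is Gaussian with standard deviation $s$, and its mean is at most $s+s^2|h|\le2s$ in absolute value. This gives (b). □

**Lemma 4.** *Under the assumptions of Theorem 1, write $\Gamma=\Gamma(\epsilon/100)$. For $\epsilon\le s\le2b$,*

$$\mathcal C(D,\epsilon/4)\lesssim\frac{\Gamma}{\epsilon b},\qquad\mathbb E\,\mathcal C(Z_s(f),\epsilon/4)\lesssim\frac s\epsilon\,\Gamma.$$

*Proof.* Put $t=\epsilon/100$ and $B=Z_t(f')$, with $f'$ as in Lemma 3. Let $w$ attain $\mathcal C(B,t)$, so that $\mathbb E|w|=\Gamma$.

For the first bound, apply Lemma 2 with $V=D$ and $p=2tb$. For the second, apply it conditionally on $f$, with $V=Z_s(f)$ and $p=2c_1t/s$, and then average over $f$. Both values of $p$ are valid by Lemma 3, and both exceed $\epsilon^8\ge\delta^4$. □

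The next lemma is a regularized form of the lower barrier argument of Batson et al. [2012]. See Allen-Zhu et al. [2021] for related roundings of designs.

**Lemma 5 (rounding).** *Let $w^0$ count the measurements taken so far, and put $\kappa=1+\sigma^{-2}\max_x\sigma_{w^0}^2(x)$. For any design $w$, one can select a batch of at most $3\kappa|w|$ further measurements after which the posterior covariance is $\preceq2k_w$.*

*Proof.* Put $X_0=I+A_{w^0}$ and $\Phi(X)=\operatorname{tr}(A_wX^{-1})$. Then $\Phi(X_0)\le(\kappa-1)|w|$. It suffices to make the posterior precision of $\theta$ dominate $A_w$. As it also dominates $I$, it then dominates $(I+A_w)/2$.

If $\Phi(X_0)\le1$, then $A_w\preceq X_0$ and no measurement is needed. Otherwise put $m=\lceil2\kappa|w|\rceil$, so that $2\Phi(X_0)+|w|\le m\le3\kappa|w|$.

Given $X_i\succ0$ with $\Phi(X_i)\le\Phi(X_0)$, let $X'=X_i-A_w/m$. Then $X'\succeq X_i/2$, so $\Phi(X')\le2\Phi(X_0)$. If $y_l$ are the eigenvalues of $X'^{-1}A_w$, then

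$$\Phi(X')-\Phi(X_i)=\sum_l\Big(y_l-\frac{y_l}{1+y_l/m}\Big)\le\frac1m\sum_ly_l^2.$$

Put $u_x=v_x/\sigma$. By the Sherman–Morrison formula, adding $u_xu_x^T$ to $X'$ decreases $\Phi$ by

$$\frac{u_x^TX'^{-1}A_wX'^{-1}u_x}{1+u_x^TX'^{-1}u_x}.$$

With weights $w_x$, the numerators sum to $\sum_ly_l^2$ and the denominators sum to $|w|+\Phi(X')\le m$. Select the point $x$ with the largest ratio, and set $X_{i+1}=X'+u_xu_x^T$. Then $\Phi(X_{i+1})\le\Phi(X_i)$.

After $m$ steps, the precision with the selected points included is $X_m+A_w\succeq A_w$. □

The next two lemmas allow any radii with $b/2<r_0\le b$ and $r_0>\dots>r_J=\epsilon$.

**Lemma 6.** *For any $\delta\le1/e$, BAND satisfies*

$$T\le6b^{-2}\,\mathcal C(D,r_0/4)+6\sum_{j=1}^J\mathcal C(U_j,r_j/4). \tag{6}$$

*There is an event $G_0$ of probability at least $1-(J+1)\delta^4$ on which the output is $\epsilon$-accurate and $U_j\subseteq Z_{2r_{j-1}}(f)$ for $1\le j\le J$.*

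*Proof.* In round 0, $\kappa=1+\sigma^{-2}\le2b^{-2}$. Afterwards all variances are at most $2(r_0/4)^2\le\sigma^2$, so $\kappa\le2$. Lemma 5 gives (6).

After round $j$, the posterior covariance is $\preceq2k_{w_j}$. Apply (G1), and (G2) with $u=4\lambda$. With posterior probability at least $1-\delta^4$,

$$\max_{x\in U_j}|f(x)-\mu_j(x)|\le4R(U_j,w_j)\le r_j.$$

Let $G_0$ be the event that this holds in every round. On $G_0$, labels assigned before round $J$ are exact, and those assigned in round $J$ err by at most $\epsilon$. Every point retained after round $j$ has $|f(x)-h|\le2r_j$. □

**Lemma 7.** *Under the assumptions of Theorem 1, suppose that $J+1\le1/\delta$. Then BAND is $(\epsilon,\delta)$-correct, and*

$$\mathbb E\,T\lesssim\Big(1+\sum_{j=1}^J\frac{\epsilon\,r_{j-1}}{r_j^2}\Big)\Gamma(\epsilon/100).$$

*Proof.* We have $\Pr(G_0^c)\le\delta^3$, which gives correctness. By Lemmas 1 and 4, the first term of (6) is $\lesssim b^{-2}(\epsilon/b)^2\,\Gamma/(\epsilon b)\le\Gamma$. For $j\ge1$, the same lemmas give

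$$\mathbb E\,\mathcal C(U_j,r_j/4)\le\frac{\epsilon^2}{r_j^2}\Big(\mathbb E\,\mathcal C\big(Z_{2r_{j-1}}(f),\epsilon/4\big)+\delta^3\,\mathcal C(D,\epsilon/4)\Big)\lesssim\frac{\epsilon\,r_{j-1}}{r_j^2}\,\Gamma.\qquad\square$$

For the lower bound we compare $f$ with randomly shifted thresholds, as in dithered quantization [Gray and Stockham, 1993]. Put $p_0=(1-e^{-c_1})^2$.

**Lemma 8.** *Let $\delta\le c$, and suppose that an $(\epsilon',\delta)$-correct policy takes $N<\infty$ measurements in expectation. Let $s\le2b$, and let $m\ge1$ be an integer with $t=s/m\ge\epsilon'$.*

*(a) There is an event $G$, determined by $f$, with $\Pr(G^c)\le8m\delta^{3/4}/p_0$ and*

$$\mathbb E\big[1_G\,\mathcal C(Z_s(f),500t)\big]\le8mN/p_0.$$

*(b) If $4m\delta^{3/4}\le sbp_0$, then $\mathcal C(D,500t)\le4mN/(sbp_0)$.*

*Proof.* Draw independent copies $g_1,\dots,g_{2m}$ of $f$, and put $f_i=\sqrt{1-s^2}\,f+sg_i$. Run the policy once on each $f_i$. When run $i$ queries $x$, take a new measurement $y$ of $f(x)$ and answer

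$$\sqrt{1-s^2}\,y+sg_i(x)+s\sigma\xi,$$

with $\xi$ a new standard Gaussian. Each run then has the law of an ordinary run under the prior. Let $(\hat H_i,\hat L_i)$ be its output, and let $w$ count all measurements of $f$, so that $\mathbb E|w|=2mN$.

Let the *data* consist of these measurements, the $g_i$, and all other auxiliary randomness. Given the data, $f$ is Gaussian with covariance $k_w$. Let $q$ be the posterior probability that some run is not $\epsilon'$-accurate for its $f_i$. Then $\mathbb Eq\le2m\delta$.

*The set $B$.* If $q>\delta^{1/4}$, put $B=\varnothing$. Otherwise put

$$B=\big\{x:\ x\in\hat H_i\cap\hat L_{i'}\text{ and }s\big(g_i(x)-g_{i'}(x)\big)\le4t\text{ for some }i\le m<i'\big\}.$$

If all runs are accurate, each $x\in B$ satisfies

$$h-\epsilon'-sg_i(x)\le\sqrt{1-s^2}\,f(x)\le h+\epsilon'-sg_{i'}(x).$$

This confines $f(x)$ to an interval determined by the data, of length at most $6t/\sqrt{1-s^2}\le7t$. The difference of two independent posterior draws has the law of $\sqrt2\,\zeta_w$. Hence, for almost every realized pair $(B,w)$,

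$$\Pr\Big\{\max_{x\in B}|\zeta_w(x)|>5t\Big\}\le2\delta^{1/4}.$$

The upper $e^{-\lambda/4}$-quantile of the standard normal law exceeds $\sqrt\lambda/2$ for small $\delta$. Thus $\sqrt\lambda\,\sigma_w(x)\le10t$ on $B$. The maximum has median at most $5t$ and, by (G2), standard deviation at most $5t$. Its mean is therefore at most $10t$, and $R(B,w)\le20t$.

*Coverage.* Let $E$ be the event that some run is inaccurate or $q>\delta^{1/4}$. By Markov's inequality, $\Pr(E)\le4m\delta^{3/4}$.

Fix $f$ and $x\in Z_s(f)$. By Lemma 3, $f_i(x)-h$ falls in each of $(t,2t]$ and $[-2t,-t)$ with probability at least $c_1/m$, independently over $i$. So with probability at least $p_0$, some $i\le m$ falls in the first interval and some $i'>m$ falls in the second. Outside $E$, this forces $x\in B$. Hence

$$\Pr\{x\in B\mid f\}\ge p_0-\Pr(E\mid f)\qquad\text{for }x\in Z_s(f). \tag{7}$$

For (a), let $G=\{\Pr(E\mid f)\le p_0/2\}$. Markov's inequality gives the bound on $\Pr(G^c)$. On $G$, apply Lemma 2 conditionally on $f$ with $p=p_0/2$, and then average. This conditioning is allowed because $R(B,w)$ is a deterministic function of the pair.

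For (b), (7) and Lemma 3(a) give $\Pr\{x\in B\}\ge2sbp_0-\Pr(E)\ge sbp_0\ge\delta^4$ for all $x$. Apply Lemma 2 with $V=D$. □

**Corollary 1.** *Under the assumptions of Theorem 1, $\Gamma(\epsilon/100)\lesssim N^*(\epsilon/50000,\delta)$.*

*Proof.* Apply Lemma 8 with $s=\epsilon/100$ and $m=500$, so that $t=\epsilon/50000$ and $500t=s$. Since $\delta^{3/4}\le\epsilon^{3/2}$ and $\epsilon\le cb^5$, the condition of (b) holds. It implies that $\Pr(G^c)\le2sb$. Thus

$$\Gamma(s)\le8mN/p_0+2sb\,\mathcal C(D,s)\le16mN/p_0.$$

Take the infimum over policies. □

For the radii of Algorithm 1, we have $\sum_j\epsilon r_{j-1}/r_j^2\le4$ and $J+1\le2\log(1/\epsilon)\le1/\delta$. Lemma 7 and Corollary 1 therefore give correctness and the displayed inequalities of Theorem 1. Finally, (6) and Lemma 1 give

$$T\le(24\epsilon^2b^{-4}+8)\,\mathcal C(D,\epsilon/4)\le9\,\mathcal C(D,\epsilon/4).$$

This proves Theorem 1.

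## B Proof of Theorem 2

All definitions and lemmas are used with $\eta$ in place of $\delta$. Take an $(\epsilon/2000,\eta)$-correct policy with expected cost $N$. We bound the terms of (6).

*Round 0.* Apply Lemma 8(b) with $s=cb^5$ and $m=1$. Its condition holds because $\eta^{3/4}\le\delta^3\le s^3$. As $500s\le r_0/4$, Lemma 1 gives

$$b^{-2}\,\mathcal C(D,r_0/4)\lesssim b^{-2}\,\frac{s^2}{b^2}\,\frac N{sb}\le N.$$

*Round $j\ge1$.* Put $n_j=\min\{J,r_j/\epsilon\}$, and apply Lemma 8(a) with $s=4r_j$ and $m=8000n_j$. Then $t\ge\epsilon/2000$ and $500t=r_j/(4n_j)$. Together with Lemma 1, this gives an event $G_j$ with

$$\Pr(G_j^c)\lesssim J\eta^{3/4},\qquad\mathbb E\big[1_{G_j}\,\mathcal C(Z_{4r_j}(f),r_j/4)\big]\lesssim N/n_j.$$

Let $G=G_0\cap\dots\cap G_J$, with $G_0$ from Lemma 6. Since $J\le2\log(1/\epsilon)$, we have $\Pr(G^c)\lesssim\delta^3$, and so $\Pr(G^c)\le\delta/3$. Since $\sum_j1/n_j\le3$, we have $\mathbb E[1_GT]\le C'N$ for a universal $C'$.

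By Markov's inequality, $\Pr\{T>6C'N/\delta\}\le\delta/2$, so $T_{\max}\le6C'N/\delta$. Therefore

$$\mathbb E\min\{T,T_{\max}\}\le C'N+\delta T_{\max}/3\le3C'N.$$

The output is inaccurate with probability at most $\delta/2+\delta/3<\delta$. □

## C Proof of Theorem 3

In every round but the last, $\log(r_j/\epsilon)$ is multiplied by $2/3$. Hence $J=O(\log\log(1/\epsilon))$.

For $j<J$, we have $\epsilon r_{j-1}/r_j^2=(r_{j-1}/\epsilon)^{-1/3}$. Read backwards, these ratios $r_{j-1}/\epsilon$ exceed $2^{(3/2)^i}$ for $i=0,1,\dots$. The term for $j=J$ is at most 2. The sum in Lemma 7 is thus bounded by a universal constant, and Corollary 1 completes the proof. □

## D Proof of Theorem 4

Here constants may depend on the fixed parameters. Let $t$ be within a constant factor of $\epsilon$, and put $\rho=(t^2/\lambda)^{1/(2\nu)}$. Since $\delta\le\epsilon^2$, we have $\log(1/\rho)\lesssim\lambda$. Partition $[0,1]^d$ into dyadic cubes of side $a\asymp\rho$, and let $n_a(V)$ be the number of cubes that meet $V$.

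We use Dudley's entropy bound [Boucheron et al., 2013, Chapter 13] in the following form. A centered Gaussian process on the unit cube that vanishes at one point, and whose increments have standard deviation at most $\tau|y-y'|^\alpha$, has expected supremum norm $O(\tau)$.

**Lemma 9.** *On a sufficiently fine grid, $\mathcal C(V,t)\asymp(\lambda/t^2)\,n_a(V)$ for all $V\subseteq D$.*

*Proof.* Changing $a$ by a constant factor changes $n_a(V)$ by at most a constant factor. We may therefore choose $a$ separately for the two bounds.

*Upper bound.* Let $\Pi$ be interpolation by polynomials of degree at most $\ell=\lceil\nu\rceil$, at a fixed unisolvent set of dyadic nodes in the unit cube. Put $\alpha=\min\{\nu,1\}/2$. For $e_\xi(y)=e^{i\langle\xi,y\rangle}$, the $\alpha$-Hölder seminorm of $e_\xi-\Pi e_\xi$ is $O(|\xi|^{\ell+1})$ when $|\xi|\le1$, by Taylor's theorem. It is $O(|\xi|^\alpha)$ otherwise.

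Rescale to a cube of side $a$, so that $\xi=a\omega$, and integrate the squares of these bounds against the spectral density. The result is $O(a^{2\nu})$. Since $f-\Pi f$ vanishes at the nodes, its standard deviation and its expected supremum norm on the cube are $O(a^\nu)$.

Measure each node of each cube meeting $V$ exactly $\lceil a^{-2\nu}\rceil$ times, and interpolate the sample means. The interpolated noise obeys the same bounds. The error covariance of this linear estimator dominates $k_w$. By (G1), (G2) and a union bound over at most $a^{-d}$ cubes,

$$R(V,w)\lesssim a^\nu\sqrt{\lambda+\log(1/a)}.$$

So $R(V,w)\le t$ when $a$ is a small enough multiple of $\rho$, and then $|w|\lesssim(\lambda/t^2)\,n_a(V)$.

*Lower bound.* Suppose that $R(V,w)\le t$, and let $x\in V$. Take a smooth bump $\psi$ supported in the ball of radius $a$ around $x$, with $\psi(x)=1$ and $|\psi|\le1$. By scaling, its squared norm in the kernel's Hilbert space can be taken to be $O(a^{-2\nu})$. The Cauchy–Schwarz inequality gives

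$$\frac{\lambda}{t^2}\le\frac{1}{\sigma_w^2(x)}\le\|\psi\|_k^2+\sigma^{-2}\sum_uw_u\psi(u)^2.$$

When $a$ is a large enough multiple of $\rho$, the ball therefore carries weight at least $\sigma^2\lambda/(2t^2)$. Choose one such $x$ in each cube meeting $V$. The balls have bounded overlap, so $|w|\gtrsim(\lambda/t^2)\,n_a(V)$. □

**Lemma 10.** *On a sufficiently fine grid, each cube meets $Z_t(f)$ with probability $\asymp t+\rho$.*

*Proof.* Fix a grid point $x_0$ in the cube, and let $\Omega=\mathbb E\sup|f(x)-f(x_0)|$ over the cube. At a small distance $r$, the increments of $f$ have standard deviation of order $r$, $r\sqrt{\log(1/r)}$ or $r^\nu$, according as $\nu>1$, $\nu=1$ or $\nu<1$. By Dudley's bound, $\Omega$ is at most of the same order with $r=a$. In all three cases $\Omega\lesssim t+\rho$.

Write $f(x)=k(x,x_0)f(x_0)+\tilde f(x)$, with $\tilde f$ independent of $f(x_0)$. On the cube $k(x,x_0)\ge1/2$. If the cube meets the band, then

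$$|f(x_0)-h|\le2\Big(t+\sup|\tilde f|+|h|\sup\big(1-k(\cdot,x_0)\big)\Big).$$

The right side is independent of $f(x_0)$ and has mean $O(t+\Omega)$. As $f(x_0)$ has bounded density, the upper bound follows.

For the lower bound, $x_0$ itself lies in the band with probability $\gtrsim t$. This suffices for $\nu\le1$, where $\rho\le t$.

For $\nu>1$, consider the values of $f$ at the two ends of an edge of the cube. Their average and their difference are independent, and the difference has standard deviation of order $a$. They therefore lie on opposite sides of $h$ with probability $\gtrsim a$. By sample continuity, the probability that this happens while no grid point of the cube lies in $Z_t(f)$ tends to zero with the mesh. □

Lemmas 9 and 10 give $\Gamma(t)\asymp(\lambda/t^2)\,\rho^{-d}(t+\rho)$. This is the expression in Theorem 4, with $t$ in place of $\epsilon$. Theorem 4 follows by applying Theorem 1 at accuracy $\epsilon$ for the upper bound, and at accuracy $50000\,\epsilon$ for the lower bound.
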